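# Trading Qubits for Uploads in Fixed-Frequency Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** When tunable data uploads are replaced by fixed ones, the integer parts of the frequencies can be implemented exactly. Known constructions then spend $O(\log(N/\varepsilon))$ further uploads on each of the $N$ gates that have a fractional part. We study how far this excess can be reduced by a unitary circuit on $q$ qubits whose data-independent gates are free. Suppose the fractional parts involve $r$ coordinates, and put $\Gamma=(1+q/r)2^{q/r}$. For large $N$ and small $\varepsilon$, in ranges we specify, the worst-case excess is $O(N\log(1/\varepsilon)/\Gamma)$ and $\Omega(N\log(1/\varepsilon)/((q+r)\Gamma))$. Thus a fixed number of qubits improves on gate-by-gate replacement by at most a constant factor, already for two input variables. For fixed $r$, and $N$ between $\log(1/\varepsilon)$ and a fixed power of it, $(r+o(1))\log_2\log(1/\varepsilon)$ qubits are necessary and sufficient for constant excess per gate. The lower-bound targets are explicit. They depend on $q$ and $\varepsilon$, and they use one further coordinate with large integer frequencies.

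## I. Introduction

A data re-uploading circuit alternates trainable gates with rotations $e^{iwx\sigma_z}$ that carry the input. Such circuits remain universal when all frequencies $w$ are frozen at one value [1]. Liu and Pira [2] asked how many fixed uploads $e^{i\frac\pi2x\sigma_z}$ are needed to imitate a tunable circuit with $L$ layers on $[0,1]^m$. For every $\sigma>1$ they obtained the depth

$$
O_\sigma\Big(\sum_{j,k}|K_{jk}|+Lm\,\log^\sigma(Lm/\varepsilon)\Big),\tag{1}
$$

where $K_{jk}$ is the integer nearest to $2w_{jk}/\pi$. They also proved an $\Omega(\log(1/\varepsilon))$ lower bound for targets with a periodic mismatch.

The order of the cost of one gate has since been settled. A result reported by Senge [3] gives depth $(2/\pi)|w|+O(\log(1/\varepsilon))$, with the coefficient $2/\pi$ optimal. Liu et al. [4] showed that the logarithmic cost of a fractional query [5] is necessary with any number of ancillas.

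For a whole circuit a large gap remains. The upper bound pays the logarithm once per gate, and the lower bounds force it only once. Precision costs can be shared across gates in related models, such as time-dependent Hamiltonian simulation [6, 7]. Those algorithms use growing registers and allow a constant factor on the leading term, so they do not control the second term of (1). Workspace lower bounds are known for exact, degree-preserving synthesis of noncommutative polynomials [7], but our variables commute and our circuits are approximate.

We isolate the second term of (1) as the *excess depth*, the number of uploads beyond $\sum|K_{jk}|$. Let $N$ gates have a nonzero fractional part, let these involve $r$ coordinates, and allow $q$ qubits in total. The relevant saving factor is

$$
\Gamma=\Gamma(q,r)=(1+q/r)\,2^{q/r}.
$$

First, we construct circuits with excess depth

$$
O\Big(N+\Big(r+\frac N\Gamma\Big)\log\frac N\varepsilon\Big).
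$$

Each additional qubit per coordinate more than halves the term that is paid gate by gate.

Second, we show that this saving is optimal up to a factor $O(q+r)$. If $N\ge8(q+r)$ and $\log(1/\varepsilon)\ge C(q+r)(\log N+2^{q/r})$, an explicit target in $r+1$ variables needs excess depth

$$
\Omega\Big(\frac{N\log(1/\varepsilon)}{(q+r)\,\Gamma}\Big).
$$

For any fixed number of qubits, including the single qubit of [2], the worst-case excess is $\Theta(Lm\log(1/\varepsilon))$. This holds for every $m\ge2$, once $L$ exceeds a constant and $\varepsilon$ is polynomially small in $Lm$. To our knowledge, no tradeoff between workspace and upload count was known for this problem.

The hard targets have large integer frequencies, and $\sum|K_{jk}|$ exceeds the excess we prove for them. Our lower bounds therefore concern the additive excess. They do not determine the total depth of $L$-layer targets with bounded frequencies.

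Section II sets up the models and tools. Section III states the theorems, Section IV explains their mechanisms, and Section V lists open questions. Appendices A–C contain the proofs.

## II. Preliminaries and Methods

### Notation

Norms are Euclidean or operator norms, and $\log$ is the natural logarithm. Throughout, $0<\varepsilon\le1/4$ and $\ell=\log(1/\varepsilon)$. Implicit constants are absolute unless subscripted.

We rescale the inputs to $u_k=\frac\pi2x_k\in[0,\pi/2]$, so a fixed upload is $e^{iu_k\sigma_z}$. Its inverse is its conjugate by $\sigma_x$ and has the same cost. The *spectrum* of a continuous $2\pi$-periodic function is the set of frequencies with nonzero Fourier coefficient. For a function of $t$, the operator $\mathcal S_B$ keeps the frequencies in $[-B,B]$.

### A. Circuit models and excess depth

**Definition 1 (Tunable upload circuits [2]).** An $m$-variable tunable circuit $U$ with $L$ layers is a product of constant $SU(2)$ gates and layers

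$$
\exp\Big(i\sum_{k=1}^m(K_{jk}+\eta_{jk})u_k\sigma_z\Big),\qquad K_{jk}\in\mathbb Z,\quad-\tfrac12<\eta_{jk}\le\tfrac12,\quad 1\le j\le L.
$$

Put $K(U)=\sum_{j,k}|K_{jk}|$. A pair $(j,k)$ with $\eta_{jk}\ne0$ is a *residual gate* in coordinate $k$.

**Definition 2 (Fixed upload circuits with workspace).** A $q$-qubit fixed upload circuit $V$ of depth $D$ is a product of arbitrary constant unitaries on $q$ qubits and $D$ uploads $e^{iu_k\sigma_z}\otimes I$. The coordinates may occur in any order.

Let $J\psi=\psi\otimes|0\rangle^{\otimes(q-1)}$. The circuit *$\varepsilon$-implements* $U$ if $\|VJ-JU\|\le\varepsilon$ on $[0,\pi/2]^m$. It does so *with garbage* if, at each such input, $\|VJ-U\otimes g\|\le\varepsilon$ for some unit vector $g$ that may depend on the input.

Our upper bounds leave no garbage, and our lower bounds allow it.

**Definition 3 (Excess depth).** Let $X_q(U,\varepsilon)$ be the least depth of a $q$-qubit circuit that $\varepsilon$-implements $U$, minus $K(U)$. Let $X_q(N,r,\varepsilon)$ be its supremum over tunable circuits with at most $N$ residual gates, lying in at most $r$ coordinates.

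**Definition 4 (Clocked targets).** Fix positive integers $r,b,M,E$. The inputs are *data coordinates* $u=(u_1,\dots,u_r)$ and one *clock coordinate* $t$. Put

$$
p=rb,\qquad\alpha=\frac1{4Mp},\qquad\tau=\cos\alpha\,\sigma_z+\sin\alpha\,\sigma_x .
$$

Let $\phi_1,\dots,\phi_p$ list the linear forms $2^{-l}u_k$ with $1\le k\le r$ and $2\le l\le b+1$. With $R_h=e^{i\phi_h\tau}$ and $Z=e^{8iEt\sigma_z}$, define

$$
T=Z^{2^p}R_p\,Z^{2^{p-1}}\cdots R_2\,Z^2R_1\,Z,\qquad U=T^M.
$$

Write $W_0=8E(2^{p+1}-1)$ and $W=MW_0$.

The matrix $\tau$ is conjugate to $\sigma_z$, so $U$ is a tunable circuit with $M(2p+1)$ layers. It has $Mp$ residual gates, none of them in the clock, and $K(U)=W$.

### B. QSP theorem and matrix factorization

We use the following form of quantum signal processing (QSP).

**Theorem 5 (Single-qubit QSP [8]; see [9, Corollary 2]).** Let $P(v)$ be a trigonometric polynomial with frequencies in $\{-n,-n+2,\dots,n\}$ and $|P|\le1$ on $\mathbb R$. Then $P$ is the upper left entry of a product of constant $SU(2)$ gates and $n$ gates $e^{iv\sigma_z}$.

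The next lemma is the standard degree-reduction argument [10, 11].

**Lemma 6 (Factorization).** Let $A(u)=\sum_\nu A_\nu e^{i\nu u}$ have frequencies in $\{-n,-n+2,\dots,n\}$, and suppose it is an isometry for all real $u$. Then $A$ can be implemented exactly with $n$ uploads, using its output register and one helper qubit that starts and ends in $|0\rangle$.

*Proof.* For $n\ge1$, the top coefficient of $A^\dagger A=I$ gives $A_{-n}^\dagger A_n=0$. Let $H$ equal $+1$ on the range of $A_n$ and $-1$ on its orthogonal complement. Then $e^{-iuH}A$ satisfies the hypothesis with $n-1$. To apply $e^{iuH}$, flip the helper conditioned on $H=-1$, upload on the helper, and undo the flip. ∎

### C. Approximation tools

**Lemma 7 (Extrapolation from a grid).** Let $0<\theta\le\pi$. Let $f$ be a polynomial in $e^{iv_1},\dots,e^{iv_r}$ with respective degrees at most $n_1,\dots,n_r\ge1$. Then

$$
\sup_{\mathbb R^r}|f|\le(2\pi e/\theta)^{\sum_kn_k}\max\big\{|f(v)|:v_k\in\{0,\theta/n_k,\dots,\theta\}\big\}.
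$$

*Proof.* In one variable, use $|e^{iv}-e^{iv'}|\ge\frac2\pi|v-v'|$ on $[0,\theta]$. The $j$-th Lagrange basis polynomial is then at most $(\pi n/\theta)^n/(j!(n-j)!)$ in modulus on the circle. These bounds sum to $(2\pi n/\theta)^n/n!\le(2\pi e/\theta)^n$. Apply this in each variable. ∎

## III. Main Results

### A. Structural rigidity of clocked targets

A circuit that wastes few clock uploads must follow a clocked target block by block, up to an isometry that varies slowly in $t$.

**Theorem 8 (Clock rigidity).** Let a circuit $V$, on any number of qubits, $\varepsilon$-implement a clocked target $U$ with garbage.

(a) The circuit has at least $W-15$ clock uploads.

(b) Suppose it has at most $W+E$ clock uploads, and $E\ge26\ell$. Write $V=V_M\cdots V_1$ by cutting directly after the clock uploads numbered $W_0,2W_0,\dots,(M-1)W_0$. Define the isometries

$$
F_j=V_j\cdots V_1\,J\,T^{-j},\qquad0\le j\le M.
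$$

For $t_*\in[\pi/8,3\pi/8]$, let $\chi(t)=\cos^{2E}((t-t_*)/2)$. Then, for all $u\in[0,\pi/2]^r$ and all real $t$,

$$
\|\chi F_j-\mathcal S_{3E}(\chi F_j)\|\le30W\varepsilon.
$$

Appendix A proves this theorem. The error grows only by a factor $O(W)$, so the precision demanded of the whole circuit passes to every block.

### B. Upper bounds from root catalysts

**Theorem 9 (Workspace upper bound).** For all $N,r,q\ge1$,

$$
X_q(N,r,\varepsilon)=O\Big(N+\Big(r+\frac N\Gamma\Big)\log\frac N\varepsilon\Big).
$$

The construction is in Appendix B.

### C. Lower bounds from a dimension obstruction

**Theorem 10 (Block lower bound).** Let $U$ be a clocked target with

$$
p\ge q+r+6,\qquad E\ge26\ell,\qquad90W^4(16Mp)^p\le\varepsilon^{-1/2}.\tag{2}
$$

Suppose a $q$-qubit circuit $\varepsilon$-implements $U$ with garbage and has at most $W+E$ clock uploads. Then each of its blocks $V_1,\dots,V_M$ contains at least

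$$
s_0=\frac{\ell}{2^{b+3}(b+7)}-\frac r2
$$

uploads of data coordinates.

**Theorem 11 (Workspace–depth tradeoff).** There are absolute constants $c,C>0$ with the following property. If

$$
N\ge8(q+r),\qquad\ell\ge C(q+r)\big(\log N+2^{q/r}\big),
$$

then

$$
X_q(N,r,\varepsilon)\ge\frac c{q+r}\cdot\frac{N\ell}\Gamma .
$$

The bound is witnessed by a clocked target in $r+1$ variables with $K(U)\le2^{O(q+r)}N^2\ell$. If also $N\ge r\Gamma$, then $X_q(N,r,\varepsilon)=O(N\ell/\Gamma)$.

**Corollary 12 (Qubit threshold).** Fix $r$ and $A\ge1$, and let $\varepsilon\to0$ with $\ell\le N\le\ell^A$.

1. If $q\ge r\log_2\ell$, then $X_q(N,r,\varepsilon)=O_{r,A}(N)$.
2. If $q\le r(\log_2\ell-3\log_2\log_2\ell)$, then $X_q(N,r,\varepsilon)=\Omega_{r,A}(N\log\ell)$.
3. If $q=(\theta+o(1))\,r\log_2\ell$ with $0\le\theta<1$, then $X_q(N,r,\varepsilon)=N\ell^{1-\theta+o(1)}$.

**Corollary 13 (Gate-by-gate replacement is optimal at fixed width).** For every $q\ge1$ there is a constant $C_q$ such that the following holds for $m\ge2$, $L\ge2q+15$ and $\varepsilon\le(Lm)^{-C_q}$. Over $m$-variable tunable circuits with $L$ layers and unrestricted frequencies,

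$$
\sup_UX_q(U,\varepsilon)=\Theta_q\big(Lm\log(1/\varepsilon)\big).
$$

Appendix C proves these four statements. For $q\ge3$, the condition $m\ge2$ cannot be dropped (Remark 16).

## IV. Workspace Mechanisms

### A. Root catalysts and upper bounds

A $Q$-level register can hold a state on which one upload acts as a $Q$-th root of the signal. The state is returned unchanged, so it is prepared only once. It gives two savings:

- The root ranges over an arc of length $O(1/Q)$, so the degree needed for error $\delta$ falls to $O(\log(1/\delta)/\log Q)$.
- A polynomial of degree $n$ in the root is a matrix polynomial of degree about $n/Q$ in the signal.

The total saving is $Q\log Q$, and $q$ qubits hold $r$ such registers with $Q\asymp2^{q/r}$.

Adjoining a root through an eigenvector of a companion matrix is the idea behind catalytic embeddings [12]. We apply it to the unknown signal instead of a known algebraic number. The second saving is the polyphase representation of a filter [11].

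### B. Dimension obstruction and lower bounds

The mismatch argument of [2] sees only the Fourier modes of the output, and these do not record the workspace. We look inside the circuit.

By Theorem 8, each block satisfies $V_jF_{j-1}=F_jT$ with slowly varying $F_{j-1}$ and $F_j$. These isometries may contain any catalyst. The clock gives every computational path through $T$ its own frequency, so the path amplitudes can be separated.

There are more paths than the workspace has dimensions. A dimension count then eliminates both isometries and leaves an approximate relation among the path amplitudes. Its coefficients are polynomials whose degree is the number of data uploads in the block. The amplitudes have distinct fractional frequencies, so no relation of low degree can be accurate.

Constructing a function by counting dimensions and bounding it from both sides is the auxiliary function method of transcendence theory. The small tilt $\alpha$ makes certain one-sided Fourier series invertible, much as smallness does in the nonlinear Fourier approach to QSP [13].

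## V. Conclusion and Outlook

At high precision, the second term of (1) with $\sigma=1$ is the true worst-case excess for every fixed number of qubits and every $m\ge2$. Growing workspace divides the worst-case excess by $(1+q/r)2^{q/r}$, up to a factor $O(q+r)$, in the range of Theorem 11.

We have not closed the factor $q+r$. It arises because one block needs about that many residual gates to produce more paths than the workspace has dimensions. Our lower bounds also leave open constant error, approximation of the single amplitude $\langle0|U|0\rangle$, and the dense uploads of [1]. Finally, we do not know whether two-variable targets with bounded frequencies can require total depth $\Omega(L\log(1/\varepsilon))$ on one qubit.

## Appendix A: Proofs for rigidity

*Proof of Theorem 8(a).* Set $u=0$, so that $U=e^{iWt\sigma_z}$. Let $V$ have $D_t$ clock uploads, and define

$$
f(t)=\langle1|J^\dagger V^\dagger(\sigma_x\otimes I)VJ|0\rangle .
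$$

This has degree at most $2D_t$ and modulus at most $1$. On $[0,\pi/2]$ it is within $2\varepsilon\le1/2$ of $e^{2iWt}$.

Let $\chi_0(t)=\cos^{60}((t-\pi/4)/2)$. It has degree $30$ and mean $\mu=2^{-60}\binom{60}{30}>0.1$. If $D_t\le W-16$, then $\chi_0e^{-2iWt}f$ has mean zero. Averaging $\chi_0(1-e^{-2iWt}f)$ over the circle gives

$$
\mu\le\mu/2+2\cos^{60}(\pi/8)<\mu/2+0.02,
$$

a contradiction. ∎

*Proof of Theorem 8(b).* The cuts exist by (a). Fix $u$ and $j$, and regard everything as a function of $t$.

We use the following consequence of the Neumann series. Suppose $G$ has spectrum in $(-\infty,0]$ and stays within $\theta<1$ of a constant unitary. Then $G^{-1}$ has spectrum in $(-\infty,0]$ and norm at most $1/(1-\theta)$.

Since $\|R_h-e^{i\phi_h\sigma_z}\|\le\|\tau-\sigma_z\|\le\alpha$, telescoping gives

$$
\big\|T^n-e^{in(W_0t+\sum_h\phi_h)\sigma_z}\big\|\le\tfrac14\qquad(0\le n\le M,\ t\in\mathbb R).\tag{A1}
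$$

**Step 1: the garbage.** Put

$$
\tilde g=\frac{(\langle0|\otimes I)VJ|0\rangle}{\langle0|U|0\rangle}.
$$

By (A1), the Neumann argument applies to $e^{-iWt}\langle0|U|0\rangle$. Hence $\tilde g$ has spectrum in $(-\infty,E]$ and norm at most $4/3$. On $[0,\pi/2]$ it is within $4\varepsilon/3$ of the garbage vector $g$. Therefore

$$
\|VJU^{-1}-I\otimes\tilde g\|\le7\varepsilon/3\qquad\text{on }[0,\pi/2].\tag{A2}
$$

**Step 2: one-sided approximants.** Write $V'=V_j\cdots V_1$ and $V=V''V'$. Put $W'=jW_0$ and $W''=W-W'$. The degrees of $V'$ and $V''$ are at most $W'+E$ and $W''+E$. Define a $2\times2$ matrix by its columns:

$$
G=\big[\,e^{-iW't}T^j|0\rangle,\ \ e^{-iW''t}T^{-(M-j)}|1\rangle\,\big].
$$

Its spectrum lies in $(-\infty,0]$. By (A1), it is within $\sqrt2/4$ of a constant diagonal unitary. So $G^{-1}$ has spectrum in $(-\infty,0]$ and norm at most $2$. Moreover,

$$
F_jG=\big[\,e^{-iW't}V'J|0\rangle,\ \ e^{-iW''t}(V'')^{-1}VJU^{-1}|1\rangle\,\big].
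$$

Let $A$ be the right side with $VJU^{-1}|1\rangle$ replaced by $|1\rangle\otimes\tilde g$. It has spectrum in $(-\infty,2E]$ and norm at most $5/3$. Thus $H_-=AG^{-1}$ has spectrum in $(-\infty,2E]$. Using (A2),

$$
\|F_j-H_-\|\le5\varepsilon\ \text{ on }[0,\pi/2],\qquad\|F_j-H_-\|\le5\ \text{ on }\mathbb R.
$$

Repeat both steps with $|0\rangle$ and $|1\rangle$ exchanged on the target qubit and all frequency signs reversed. This gives $H_+$ with spectrum in $[-2E,\infty)$ and the same bounds.

**Step 3: localization.** Outside $[0,\pi/2]$ modulo $2\pi$, we have $\chi\le\cos^{2E}(\pi/16)\le e^{-E/26}\le\varepsilon$. Hence $\|\chi(F_j-H_\pm)\|\le5\varepsilon$ everywhere.

Since $\chi$ has degree $E$, the function $\chi H_-$ has no frequency above $3E$, and $\chi H_+$ has none below $-3E$. So every Fourier coefficient of $\chi F_j$ outside $[-3E,3E]$ has norm at most $5\varepsilon$. The degree of $\chi F_j$ is at most $2W+2E\le3W$, so at most $6W$ of these coefficients are nonzero. ∎

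## Appendix B: Proofs for upper bounds

### 1. A residual gate on a short arc

The polynomial below is the classical Lagrange fractional-delay filter [14]. We derive the bounds we need.

**Lemma 14.** Let $|\eta|\le1/2$ and $n\ge1$. There is a single-qubit circuit $R_{\eta,n}(v)$ with at most $2n-1$ gates $e^{iv\sigma_z}$ such that

$$
\|R_{\eta,n}(v)-e^{i\eta v\sigma_z}\|\le2|\sin v|^n\qquad(|v|\le\pi/4).
$$

*Proof.* The case $\eta=0$ is trivial, and conjugation by $\sigma_x$ reverses the sign of $\eta$. So assume $\eta>0$.

Let $\rho(v)=\kappa\sin^{2n-1}v$. Solving coefficient by coefficient gives a trigonometric polynomial $P$ with $P'-i\eta P=-\rho$, whose frequencies are odd and at most $2n-1$ in size. Put $\zeta=\eta\pi/2$ and $\Psi(v)=e^{-i\eta(v-\pi/2)}P(v)$. Then

$$
\Psi'=-e^{-i\eta(v-\pi/2)}\rho,\qquad\Psi(0)=e^{i\zeta}P(0),\qquad\Psi(\pi)=-e^{-i\zeta}P(0).
$$

Since $\rho$ is symmetric about $\pi/2$, integration gives

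$$
2P(0)\cos\zeta=\int_0^\pi\cos\big(\eta(v-\pi/2)\big)\rho(v)\,dv.
$$

Choose $\kappa>0$ so that $P(0)=1$. The cosine in the integral is at least $\cos\zeta$, so $\int_0^\pi\rho\le2$. As $\int_0^\pi\sin^{2n-1}v\,dv\ge1/n$, we get $\kappa\le2n$.

On $[0,\pi]$, the real part of $\Psi$ decreases from $\cos\zeta$ to $-\cos\zeta$. The imaginary part starts at $\sin\zeta$, falls by at most $\sin\zeta\int_0^{\pi/2}\rho\le\sin\zeta$, and returns symmetrically. Thus $|\Psi|\le1$ on $[0,\pi]$. Since $P(v+\pi)=-P(v)$, we have $|P|\le1$ everywhere.

Let $R_{\eta,n}$ realize $P$ as in Theorem 5. Both it and the target lie in $SU(2)$, so for $|v|\le\pi/4$,

$$
\|R_{\eta,n}-e^{i\eta v\sigma_z}\|^2=2-2\operatorname{Re}(e^{-i\eta v}P)\le2\int_0^{|v|}\rho\le2\sqrt2\,\sin^{2n}v .\qquad∎
$$

Taking $v=u-\pi/4$ implements a residual gate to error $\delta$ with $O(\log(1/\delta))$ uploads and no ancilla. This is the known rate [3].

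### 2. Using a root catalyst

For a power of two $Q\ge2$, define

$$
|c_Q(u)\rangle=Q^{-1/2}\sum_{j=0}^{Q-1}e^{2iju/Q}|j\rangle .
$$

**Lemma 15.** Let $|\eta|\le1/2$ and $0<\delta\le1/2$. There is a circuit with

$$
O\Big(1+\frac{\log(1/\delta)}{Q\log Q}\Big)
$$

uploads that maps $\psi\otimes|c_Q(u)\rangle\otimes|0\rangle$ to within $\delta$ of $e^{i\eta u\sigma_z}\psi\otimes|c_Q(u)\rangle\otimes|0\rangle$, for all unit $\psi\in\mathbb C^2$ and all $u\in[0,\pi/2]$.

*Proof.* Put $v=2u/Q\in[0,\pi/Q]$ and $v_0=\pi/(2Q)$. Write $\eta Q/2=K'+\eta'$ with $K'\in\mathbb Z$ and $|\eta'|\le1/2$. Define

$$
A(v)=e^{i(K'v+\eta'v_0)\sigma_z}R_{\eta',n}(v-v_0)=\sum_\nu A_\nu e^{i\nu v}.
$$

This is unitary for all real $v$ and has degree at most $Q/4+2n$. By Lemma 14, it is within $2\sin^nv_0\le2Q^{-n/2}$ of $e^{i\eta u\sigma_z}$. Take $n=\lceil2\log(2/\delta)/\log Q\rceil$.

The unitary

$$
S(u)=\sum_{j=1}^{Q-1}|j-1\rangle\langle j|+e^{2iu}|Q-1\rangle\langle0|
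$$

satisfies $S|c_Q\rangle=e^{iv}|c_Q\rangle$ and $S^Q=e^{2iu}I$. By the spectral theorem, $\hat A(u)=\sum_\nu A_\nu\otimes S(u)^\nu$ is unitary. It maps $\psi\otimes|c_Q\rangle$ to $A(v)\psi\otimes|c_Q\rangle$.

The nonzero entries of $S^\nu$ are powers of $e^{2iu}$ with exponents at most $\lceil|\nu|/Q\rceil$ in size. Thus $\hat A$ has even frequencies of size at most $3+4n/Q$. Apply Lemma 6. ∎

### 3. The whole circuit

*Proof of Theorem 9.* Implement the integer parts exactly with $K(U)$ uploads. Put $\Lambda=\log(N/\varepsilon)>1$. If $q<r+2$, then $\Gamma\le12$, and it suffices to apply Lemma 14 to each residual gate with error $\varepsilon/N$.

Otherwise set

$$
a=\min\{\lfloor(q-2)/r\rfloor,\lceil\log_2\Lambda\rceil\}\ge1,\qquad\delta=\frac{\varepsilon}{N(1+2a)}.
$$

Use one target qubit, one helper, and $a$ qubits for each coordinate that has a residual gate. Up to a global phase,

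$$
|c_{2^a}(u)\rangle=\bigotimes_{l=1}^ae^{-i2^{-l}u\sigma_z}|+\rangle .
$$

Prepare the first factor by Lemma 14. The first $l$ factors form $|c_{2^l}(u)\rangle$, so Lemma 15 prepares the next one with $O(1+2^{-l}\log(1/\delta))$ uploads. One catalyst therefore costs $O(a+\log(1/\delta))=O(\Lambda)$ uploads and has error at most $a\delta$.

Run the target, using Lemma 15 for every residual gate. Then invert the preparations, which also cancels their global phases. There are at most $\min\{r,N\}$ catalysts, so telescoping along the ideal states bounds the total error by $N(1+2a)\delta=\varepsilon$. The excess is

$$
O\big(r\Lambda+N+N\Lambda/(a2^a)\big).
$$

If $a=\lceil\log_2\Lambda\rceil$, the last term is $O(N)$. Otherwise $a\ge q/r-3$, so $\Gamma\le40\,a2^a$. ∎

**Remark 16 (One variable).** For $m=1$, a smoothed window as in [3] gives $X_3(U,\varepsilon)=O(N+\ell)$.

Let $\varphi$ be the indicator of $[-\pi/4,3\pi/4]$ convolved with the probability density proportional to $(\sin u/u)^{2n}$. Its translates by $\pi\mathbb Z$ sum to one, and $\varphi\ge1-e^{-\Omega(n)}$ on $[0,\pi/2]$. So $A(u)=\sum_{j\in\mathbb Z}(\varphi U)(u+\pi j)$ is a contraction for all $u$, and it is within $2e^{-\Omega(n)}$ of $U$ on $[0,\pi/2]$. By Poisson summation, its frequencies are even and at most $K(U)+N/2+2n$ in size.

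The matrix Fejér–Riesz theorem writes a positive semidefinite matrix Laurent polynomial of degree $s$ on the circle as $B^\dagger B$, with $B$ a square matrix polynomial of degree at most $s$. Apply it to $I-A^\dagger A$ in the variable $e^{2iu}$, and center the frequencies of $B$. Lemma 6 then implements the isometry $\binom AB$ on three qubits, and $n=O(\ell)$ suffices.

## Appendix C: Proofs for lower bounds

### 1. The block lower bound

*Proof of Theorem 10.* Fix a block $V_j$, and let it contain $s_k$ uploads of $u_k$. Put

$$
d=2^q,\qquad s=\sum_ks_k,\qquad n_k=2^{b+1}(2s_k+1),\qquad n=\sum_kn_k=2^{b+1}(2s+r).
$$

The isometries of Theorem 8 satisfy, for all real $u$ and $t$,

$$
V_jF_{j-1}=F_jT.\tag{C1}
$$

**Step 1: paths.** Expanding $T$ in the computational basis gives

$$
T=\sum_{\beta\in\{0,1\}^{p+1}}e^{i\omega_\beta t}\lambda_\beta(u)\,|\beta_p\rangle\langle\beta_0|,
$$

where

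$$
\omega_\beta=8E\sum_{h=0}^p(-1)^{\beta_h}2^h,\qquad\lambda_\beta=\prod_{h=1}^p\langle\beta_h|R_h|\beta_{h-1}\rangle .
$$

Distinct paths have frequencies at least $16E$ apart. Let $\mathcal B$ be the set of the $2^{p-1}$ paths with $\beta_0=\beta_p=0$.

**Step 2: a test vector.** Let $\mathcal G$ be the grid on which $u_k$ takes $n_k+1$ equally spaced values from $0$ to $\pi/2$. Let $t_a=\pi/8+\pi a/(4E)$ for $0\le a\le E$.

For a Haar-random unit vector $\xi\in\mathbb C^d$ and a fixed unit vector $y$,

$$
\Pr\big[|\langle\xi|y\rangle|^2<\delta\big]=1-(1-\delta)^{d-1}<d\delta .
$$

We have $d(E+1)|\mathcal G|\le2^nW$. A union bound with $\delta=(2^nW)^{-1}$ therefore gives a unit vector $\xi$ with

$$
|\langle\xi|F_j(u,t_a)|0\rangle|\ge(2^nW)^{-1}\qquad(u\in\mathcal G,\ 0\le a\le E).\tag{C2}
$$

**Step 3: the dimension count.** Let $\mathcal D(t)=\frac1{8E}\sum_{\nu=-4E}^{4E-1}e^{i\nu t}$. Then $|\mathcal D|\le1$ and $\mathcal D(t_a-t_{a'})=\delta_{aa'}$. Consider scalar functions

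$$
\gamma(u,t)=\sum_{\beta\in\mathcal B}\sum_{a=0}^E\gamma_{\beta,a}(u)\,\mathcal D(t-t_a)\,e^{-i\omega_\beta t},
$$

where each $\gamma_{\beta,a}$ is a trigonometric polynomial of degree at most $s_k$ in $u_k$. The number of free coefficients is

$$
\mathcal N=2^{p-1}(E+1)\prod_k(2s_k+1)\le2^nW.
$$

Impose the condition

$$
\mathcal S_{10E}\big(\gamma\,\langle\xi|V_j\big)=0\qquad\text{identically in }u.\tag{C3}
$$

The row vector $\gamma\langle\xi|V_j$ has $d$ entries and degree at most $2s_k$ in $u_k$. So (C3) is a homogeneous linear system whose number of equations is at most

$$
d(20E+1)\prod_k(4s_k+1)<20\cdot2^{q+r}(E+1)\prod_k(2s_k+1)<\mathcal N .
$$

The last inequality uses $p\ge q+r+6$.

Choose a nonzero solution, scaled so that its largest coefficient has modulus one. Suppose this coefficient belongs to some $\gamma_{\beta,a_*}$. Put $t_*=t_{a_*}$ and

$$
f(u)=\sum_{\beta\in\mathcal B}\gamma_{\beta,a_*}(u)\lambda_\beta(u).
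$$

Then $|\gamma|\le\mathcal N$ and $|f|\le\mathcal N$ everywhere.

**Step 4: an upper bound on $f$.** Fix $u\in\mathcal G$. Apply Theorem 8(b) with this $t_*$, and write $\tilde F_j=\mathcal S_{3E}(\chi F_j)$, and likewise for $j-1$. Multiplying (C1) by $\chi\gamma$ gives, for all real $t$,

$$
\big|\gamma\langle\xi|V_j\tilde F_{j-1}|0\rangle-\gamma\langle\xi|\tilde F_jT|0\rangle\big|\le60W\mathcal N\varepsilon.\tag{C4}
$$

Apply $\mathcal S_{7E}$ to this difference. It multiplies the supremum by at most $14E+1\le W$.

The first term is annihilated. Indeed, $\gamma\langle\xi|V_j$ has no frequency in $[-10E,10E]$ by (C3), and $\tilde F_{j-1}$ has degree at most $3E$.

In the second term, a path $\beta$ from $\gamma$ and a path $\beta'$ from $T$ contribute frequencies within $7E$ of $\omega_{\beta'}-\omega_\beta$. This contribution is removed entirely if $\beta'\neq\beta$, and kept entirely if $\beta'=\beta$. Evaluating what remains at $t_*$ gives

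$$
|f(u)\,\langle\xi|\tilde F_j(u,t_*)|0\rangle|\le60W^2\mathcal N\varepsilon .
$$

Since $\chi(t_*)=1$, replacing $\tilde F_j$ by $F_j$ adds at most $30W\mathcal N\varepsilon$. By (C2), we obtain $|f|\le90W^44^n\varepsilon$ on $\mathcal G$.

The frequencies of $f$ in $u_k$ are multiples of $2^{-b-1}$ of size at most $s_k+1/2$. Put $v=2^{-b-1}u$. Up to a unimodular factor, $f$ is then a polynomial of degree at most $n_k$ in $e^{iv_k}$. Lemma 7 applies with $\theta=2^{-b-2}\pi$, for which $2\pi e/\theta\le2^{b+5}$. It gives

$$
\sup_{\mathbb R^r}|f|\le90W^4\,2^{(b+7)n}\,\varepsilon.\tag{C5}
$$

**Step 5: a lower bound on $f$.** The function $f$ is a linear combination of exponentials $\exp\big(i\mu\cdot u+i\sum_h\pm\phi_h\big)$ with $\mu\in\mathbb Z^r$. The numbers $\sum_{l=2}^{b+1}\pm2^{-l}$ are distinct and lie in $(-1/2,1/2)$. Hence different choices of $\mu$ and signs give different frequency vectors.

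By Parseval's identity, the mean of $|f|^2$ over a period is therefore unchanged if $\phi_1,\dots,\phi_p$ are treated as independent uniform angles, independent of $u$.

Each column of $e^{i\phi\tau}$ consists of the entries $\cos\phi\pm i\cos\alpha\sin\phi$ and $i\sin\alpha\sin\phi$. For $y,y'\in\mathbb C$,

$$
\begin{aligned}
\mathbb E_\phi\big|y(\cos\phi\pm i\cos\alpha\sin\phi)+y'\,i\sin\alpha\sin\phi\big|^2
&=\tfrac12|y|^2+\tfrac12|{\pm y}\cos\alpha+y'\sin\alpha|^2\\
&\ge\sin^2(\alpha/2)\,(|y|^2+|y'|^2),
\end{aligned}
$$

because this quadratic form has eigenvalues $(1\pm\cos\alpha)/2$.

Apply this inequality to $\phi_1$, splitting the sum that defines $f$ according to $\beta_1$. Within each part, apply it to $\phi_2$, splitting according to $\beta_2$. Continue up to $\phi_p$, giving paths with $\beta_p=1$ the coefficient zero. The result is

$$
\mathbb E|f|^2\ge\sin^{2p}(\alpha/2)\sum_{\beta\in\mathcal B}\mathbb E|\gamma_{\beta,a_*}|^2\ge\sin^{2p}(\alpha/2).
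$$

Thus $\sup|f|\ge(\alpha/4)^p=(16Mp)^{-p}$.

**Conclusion.** Combining this with (C5) and (2) gives $2^{(b+7)n}\ge\varepsilon^{-1/2}$. Hence $(b+7)\,2^{b+1}(2s+r)\ge\ell/2$, which is $s\ge s_0$. ∎

### 2. The tradeoff and its corollaries

*Proof of Theorem 11.* Take the clocked target with

$$
b=1+\lceil(q+6)/r\rceil,\qquad M=\lfloor N/p\rfloor,\qquad E=26N\lceil\ell\rceil .
$$

Then $b\le q/r+8$, so $q+r+6\le p\le8(q+r)\le N$. It follows that $M\ge N/(16(q+r))$ and $W\le2^{O(q+r)}N^2\ell$. The target has at most $N$ residual gates. Also,

$$
\log\big(90W^4(16Mp)^p\big)=O\big((q+r)\log N+\log\ell\big),
$$

which is at most $\ell/2$ when $C$ is large. So (2) holds.

We have $2^{b+3}(b+7)=O(\Gamma)$ and $\ell\ge C(q+r)2^{q/r}=Cr\Gamma$. For large $C$, these give $s_0=\Omega(\ell/\Gamma)$ and $s_0\ge30$.

Consider any $q$-qubit circuit that $\varepsilon$-implements the target. If it has more than $W+E$ clock uploads, its excess is greater than $N\ell$. Otherwise, Theorems 8(a) and 10 show that its excess is at least

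$$
Ms_0-15\ge\frac{Ms_0}2=\Omega\Big(\frac{N\ell}{(q+r)\Gamma}\Big).
$$

For the last assertion, use $\log N\le\ell$, $\Gamma\le\ell$ and $r\le N/\Gamma$ in Theorem 9. ∎

*Proof of Corollary 12.* In case 1 we have $\Gamma\ge\ell$, and Theorem 9 gives the claim.

The quantity $X_q$ is nonincreasing in $q$, so in case 2 we may take the largest allowed $q$. Then $2^{q/r}\asymp\ell/\log^3\ell$ and $(q+r)\Gamma\asymp_r\ell/\log\ell$. The hypotheses of Theorem 11 hold for small $\varepsilon$, and it gives the claim.

In case 3 those hypotheses again hold for small $\varepsilon$, as does $N\ge r\Gamma$. Both $\Gamma$ and $(q+r)\Gamma$ equal $\ell^{\theta+o(1)}$. ∎

*Proof of Corollary 13.* Lemma 14, applied gate by gate, gives excess $O(Lm\log(Lm/\varepsilon))=O(Lm\ell)$.

For the lower bound, take the clocked target with

$$
r=1,\qquad b=p=q+7,\qquad M=\lfloor L/(2p+1)\rfloor,\qquad E=26Lm\lceil\ell\rceil .
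$$

Here $W=O_q(L^2m\ell)$. For large $C_q$, condition (2) holds, $s_0=\Omega_q(\ell)$ and $s_0\ge30$.

Substitute $u_1+\dots+u_{m-1}$ for the data coordinate, and pad with identity layers. This gives an $m$-variable circuit $U$ with $L$ layers and $K(U)=W$.

An implementation with more than $W+E$ clock uploads has excess greater than $Lm\ell$. Suppose it has at most $W+E$. Setting all data coordinates except $u_k$ to zero gives an implementation of the original clocked target. By Theorem 10, $u_k$ is uploaded at least $Ms_0$ times. Summing over $k$ and using Theorem 8(a), the excess is at least

$$
(m-1)Ms_0-15=\Omega_q(Lm\ell).\qquad∎
$$
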